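\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\Vert #1 \Vert}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Alternating Periods Give the Optimal Rate of Distributed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed gradient descent stores one vector per agent. It is fast but inexact with a constant step size, and exact but slow with the usual diminishing ones. Whether some other choice of step sizes and consensus steps makes it both exact and linearly convergent has remained open. We answer this question in the negative and determine the optimal rate. We consider all linear methods that keep one vector per agent, with common coefficients that may be time-varying, negative, unbounded, adaptive or random. To reach accuracy $\epsilon$, every such method needs either polynomially many iterations in $1/\epsilon$ or $\Omega(\sqrt{\kappa\chi}\log^2(1/\epsilon))$ communication rounds. Here $\kappa$ is the condition number and $1/\chi$ is the spectral gap. This exceeds the cost of the best methods with additional memory by a factor $\log(1/\epsilon)$. Alternating periods of local training and consensus attain the bound up to a factor depending only on $\kappa$. The best worst-case error after $t$ steps is therefore $\exp(-\Theta(\sqrt t))$.
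\end{abstract}

\section{Introduction} \label{sec:intro}
\IEEEPARstart{D}{istributed} gradient descent (DGD), introduced in \cite{NO09}, is the basic method for training a model on data spread over a network. Each agent keeps a model, moves it along the gradient of its own loss, and averages it with the models of its neighbours. Nothing else is stored. This matters when the model fills most of the memory of a device, and many federated learning algorithms share this structure.

With a constant step size, DGD converges linearly, but only to a neighbourhood of the optimum \cite{YLY16}. The usual diminishing step sizes remove the bias and lose the linear rate. This is known as the \emph{exactness-speed dilemma} \cite{NOS17}. EXTRA \cite{EXTRA} and gradient tracking \cite{NOS17} escape it by storing a second vector. With a few more vectors, $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ communication rounds suffice \cite{KSR20}, and this is optimal \cite{Scaman17}.

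We ask whether the additional vector is necessary. The existing negative results concern special parameter choices. The lower bound of \cite{JXM14} treats polynomially decaying step sizes, and that of \cite{Kol20} treats constant ones. The closest result is due to Sundararajan, Van Scoy and Lessard \cite[Corollary 6]{SVL19}, who show that no deterministic, linear, \emph{time-invariant} algorithm with a single state is exact. That conclusion fails for time-varying algorithms. The NEAR-DGD$^+$ method of \cite{BBKW19}, which lengthens its consensus phases as in \cite{CO12}, has a single state and is exact. It uses $O(\log^2(1/\epsilon))$ rounds.

To our knowledge, the only lower bound that covers all schedules is the general bound of order $\log(1/\epsilon)$, which leaves linear convergence possible. Schedules for DGD are still being designed \cite{Mic26}, and unusual schedules have overturned similar beliefs elsewhere. Occasional long steps accelerate gradient descent without momentum \cite{AP25}, and negative steps make gradient descent-ascent converge \cite{SA25}.

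Our starting point is the DFL algorithm of Bhattacharyya and Kalaimani \cite{BK26}, which alternates periods of local training with periods of consensus among servers. Their analysis collapses a whole epoch into one effective gradient step and one mixing operator. A similar collapse appears in our lower bound, for algorithms that were not designed to have epochs. We construct losses whose informative part is visible only when the servers nearly agree, and we cut an arbitrary run into epochs at those moments. Each epoch again collapses to a single step. We then show that, just after a new coordinate has been discovered, this step is negligible unless a long period of communication has taken place. Thus every successful method is forced to alternate.

The contributions of this paper are as follows.
\begin{itemize}
\item We prove that single-state methods need $\Omega(\sqrt{\kappa\chi}\log^2(1/\epsilon))$ rounds, even if they are given $\epsilon^{-1/200}$ local iterations (Theorem \ref{thm:lower}). No sign, size or stability condition is placed on the coefficients. Hence a second state is necessary for a linear rate that depends only on $\kappa$ and $\chi$.
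\item We deduce that the optimal cost is $\Theta(\sqrt{\chi}\log^2(1/\epsilon))$ for every fixed $\kappa\ge16$, and that alternating periods attain it (Theorem \ref{thm:rate}). In particular, the dependence on $\epsilon$ in \cite{BBKW19} cannot be improved by any schedule.
\end{itemize}
The lower bound is the new part. The upper bound combines known ingredients and is proved for completeness. Our hard instance contains Nesterov's chain \cite{Nes04}, with flat zones in its links as in \cite{WS16}.

\noindent\textit{Notations:} A prime on a vector or matrix denotes its transpose. We write $\nrm{\cdot}$ for the Euclidean or spectral norm, $\one$ for the all-ones vector and $e_i$ for the $i$-th unit vector. For $X\in\R^{M\times d}$ we put $|X|:=\nrm{X}_F/\sqrt M$. The Chebyshev polynomial of degree $r$ is $C_r$. The zero polynomial is given degree $0$. Constants in $O(\cdot)$ are absolute in all proofs.

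Section \ref{sec:prob} defines the network and the class of methods. Section \ref{sec:res} presents the alternating algorithm, then the intermediate results, and finally the main theorems. Section \ref{sec:con} concludes and states what remains open.

\section{Problem Formulation} \label{sec:prob}
\subsection{System Model}
There are $M$ servers, which communicate through a mixing matrix $A\in\R^{M\times M}$. One communication round applies $A$ to the vectors that they hold.
\begin{assumption}\label{as:net}
The matrix $A$ is symmetric and doubly stochastic, and its eigenvalues on $\one^\perp$ lie in $[0,1-1/\chi]$, where $\chi\ge2$.
\end{assumption}
Server $i$ has a loss $f^i:\R^d\to\R$. The goal is to find the minimizer $w^*$ of $f:=\frac1M\sum_i f^i$.
\begin{assumption}\label{as:fun}
Every $f^i$ is $\mu$-strongly convex and $L$-smooth. We put $\kappa:=L/\mu$.
\end{assumption}
The rows of $W_t\in\R^{M\times d}$ are the vectors stored at iteration $t$, and $W_0=0$. A run of $T$ iterations has \emph{accuracy} $\epsilon$ if
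\begin{equation}\label{eq:acc}
|W_T-\one (w^*)'|\le\epsilon D,\qquad D:=\nrm{w^*}+\max_i\nrm{\nabla f^i(w^*)}/L .
\end{equation}
The scale $D$ accounts for both the initial distance and the heterogeneity of the data.

\subsection{Single-State Methods}
A \emph{single-state method} performs, for $t=0,\dots,T-1$,
\begin{equation}\label{eq:method}
Y_t=R_t(A)W_t,\qquad W_{t+1}=P_t(A)W_t-Q_t(A)G_t .
\end{equation}
Row $i$ of $Y_t$ is the \emph{query} $y^i_t$, and row $i$ of $G_t$ is $\nabla f^i(y^i_t)$. The real polynomials $P_t,Q_t,R_t$ are arbitrary.

The polynomials may be chosen by any measurable, possibly randomized, rule. The rule may use $A,d,\mu,L,\epsilon$, and the loss values and gradients of all servers at all earlier queries. For $P_t$ and $Q_t$ it may also use those at the current queries. We charge nothing for running the rule. Iteration $t$ is charged $k_t$ rounds and the whole run $K$ rounds, where
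\[
k_t:=\max\{\deg P_t,\ \deg Q_t+\deg R_t\},\qquad K:=\sum_{t<T}k_t .
\]

With $R_t=1$, DGD is the case $P_t(\lambda)=\lambda$, $Q_t=\gamma_t$, and NEAR-DGD is the case $P_t(\lambda)=\lambda^{k_t}$, $Q_t=\gamma_tP_t$. A local step has $P_t=1$, $Q_t=\gamma_t$, and a consensus step has $P_t(\lambda)=\lambda$, $Q_t=0$. The DFL algorithm is therefore of the form \eqref{eq:method} whenever the clients of each server share a loss, so our lower bound applies to it with any periods. The single-state algorithms of \cite{SVL19} have time-invariant polynomials of degree at most one.

\section{Results} \label{sec:res}
\subsection{Algorithm}
We use the following consequence of \cite[Theorem 1.1]{AP25}. There are $N=O(\kappa^{0.787})$ step sizes $\gamma_1,\dots,\gamma_N$, with each $L\gamma_p$ depending only on $\kappa$, such that gradient descent with these steps reduces the distance to the minimizer by a factor of at least $4$. This holds for every $\mu$-strongly convex $L$-smooth function and every starting point. Put
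\[
B:=1+L\max_p|\gamma_p|,\qquad H:=B^N,\qquad T_S:=\big\lceil \tfrac12\sqrt\chi\,\ln(8H^2/\epsilon)\big\rceil .
\]
Let $\alpha_1,\dots,\alpha_{T_S}$ be the roots of $C_{T_S}$, mapped affinely from $[-1,1]$ to $[0,1-1/\chi]$. Algorithm \ref{alg:alt} is the alternating scheme of \cite{BBKW19,BK26} with these step sizes and with Chebyshev mixing as in \cite{Scaman17}. Each of its updates has the form \eqref{eq:method}.

\begin{algorithm}
\caption{Alternating periods with one stored vector}\label{alg:alt}
\textbf{Given}: $A$, $\epsilon$, step sizes $\gamma_p$, roots $\alpha_r$\\
\textbf{Initialize}: $W=0$\\
\textbf{repeat} for $\lceil\log_4(3/\epsilon)\rceil$ cycles\\
\hspace*{0.4cm}\textbf{for} epoch $p=1,\dots,N$ \textbf{do}\\
\hspace*{0.8cm}Training: every server sets $w^i\leftarrow w^i-\gamma_p\nabla f^i(w^i)$\\
\hspace*{0.8cm}Consensus: for $r=1,\dots,T_S$, set $W\leftarrow (AW-\alpha_rW)/(1-\alpha_r)$\\
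\hspace*{0.4cm}\textbf{end for}\\
\textbf{Output}: $W$
\end{algorithm}

\subsection{Intermediate Results}
The first lemma bounds the error of Algorithm \ref{alg:alt}. As in \cite{BK26}, we treat the disagreement and the average separately.

\begin{lemma}\label{lem:upper}
Suppose Assumptions \ref{as:net} and \ref{as:fun} hold and $\epsilon\le1/(8H^2)$. Then Algorithm \ref{alg:alt} has accuracy $\epsilon$, and $T+K=O(\kappa^{0.787}\sqrt\chi\ln^2(1/\epsilon))$.
\end{lemma}
\begin{proof}
The count is immediate from the parameters. A consensus period preserves the average $\bar w$ of the rows. On $\one^\perp$ its norm is
\[
\sigma_A\le 1/C_{T_S}\big(\tfrac{\chi+1}{\chi-1}\big)\le 2e^{-2T_S/\sqrt\chi}\le\epsilon/(4H^2).
\]
Let $\xi:=|W-\one(w^*)'|$. Suppose that a cycle starts with $\xi\le D$ and with disagreement $|W-\one\bar w'|\le2H\sigma_AD$. Both hold initially.

Since $|G|\le L(\xi+D)$, a training step multiplies $\xi+D$ by at most $B$. A consensus period does not increase $\xi$. Hence $\xi\le2HD$ after each training step of the cycle, and the disagreement after each epoch is at most $2H\sigma_AD$.

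The average therefore follows gradient descent on $f$ with an error of at most $(B-1)2H\sigma_AD$ per step. Each gradient map is $B$-Lipschitz, so these errors accumulate to at most $(H-1)2H\sigma_AD$. Adding the final disagreement gives
\[
\xi_{\rm end}\le \xi_{\rm start}/4+2H^2\sigma_AD\le\xi_{\rm start}/4+\epsilon D/2\le D .
\]
This closes the induction. After the last cycle, $\xi\le\epsilon D/3+2\epsilon D/3$.
\end{proof}

We now turn to the lower bound. By scaling we take $\mu=1$ and $L=\kappa$. Put $\rho:=\epsilon^{1/200}$ and $\Lambda:=\ln(1/\rho)$. For the rest of this subsection, $\rho$ is below a sufficiently small absolute constant, and
\begin{equation}\label{eq:range}
16\le\kappa\le1/\rho,\qquad 2\le\chi\le1/\rho,\qquad 1\le T\le1/\rho .
\end{equation}

\emph{The network.} Let $K_0:=\lfloor\sqrt\chi\,\Lambda\rfloor$ and $M:=2(2K_0+1)$, so that $M\le1/\rho$. With $S$ the cyclic shift on $\R^M$, define
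\begin{equation}\label{eq:A}
A:=\Big(1-\frac1\chi\Big)\frac{2I+S^2+S^{-2}}4+\frac{\one\one'}{\chi M}.
\end{equation}
Its eigenvalues on $\one^\perp$ are
\[
\lambda_r=\frac12\Big(1-\frac1\chi\Big)\Big(1+\cos\frac{2\pi r}{2K_0+1}\Big),\qquad r=1,\dots,M-1,
\]
so Assumption \ref{as:net} holds. Put $\lambda_0:=1$ and $\tilde e_i:=e_i-\one/M$. Since $A$ is symmetric and circulant, every real polynomial $p$ satisfies
\begin{equation}\label{eq:circ}
e_i'p(A)e_i=\frac1M\sum_{r\ge0}p(\lambda_r),\quad
\nrm{p(A)e_i}^2=\frac1M\sum_{r\ge0}p(\lambda_r)^2,\quad
\nrm{p(A)\tilde e_i}^2=\frac1M\sum_{r\ge1}p(\lambda_r)^2 .
\end{equation}
We also fix a grid of curvatures. Let $J:=2T+1\le3/\rho$, $h_0:=3$, and $h_j:=3+\cos(2\pi j/J)$ for $1\le j\le J$. The next lemma is a standard sampling estimate for these two grids.

\begin{lemma}\label{lem:grid}
Let $p$ be a real polynomial.
\begin{itemize}
\item[(a)] If $\deg p\le K_0$, then $|p(1)|\le\rho^{-4}\max_{r\ge1}|p(\lambda_r)|$.
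\item[(b)] If $\deg p\le T$, then $\max_{[2,4]}|p|\le3\rho^{-1}\max_{j\ge1}|p(h_j)|$.
\end{itemize}
\end{lemma}
\begin{proof}
A polynomial $q$ of degree at most $k$ can be written as $q=\sum_{|r|\le k}\hat q_rC_{|r|}$, where the $\hat q_r$ are the Fourier coefficients of $q(\cos\phi)$. Discrete Fourier inversion gives $|\hat q_r|\le\max_j|q(\cos\frac{2\pi j}{2k+1})|$. Part (b) follows from $|C_r|\le1$ on $[-1,1]$.

For (a), the increasing affine map from $[0,1-1/\chi]$ onto $[-1,1]$ sends $1$ to $\frac{\chi+1}{\chi-1}$. For $r\le K_0$ and $\chi\ge2$,
\[
C_r\Big(\frac{\chi+1}{\chi-1}\Big)\le\Big(\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)^{K_0}\le e^{3K_0/\sqrt\chi}\le\rho^{-3}.
\]
There are $2K_0+1\le1/\rho$ terms.
\end{proof}

\emph{The chain.} Set
\[
\beta:=\kappa/16,\qquad \nu:=2\operatorname{arsinh}\sqrt{12/\kappa},\qquad q:=e^{-\nu},\qquad m:=\lfloor2\Lambda/\nu\rfloor,\qquad n:=2m .
\]
Then $6/\sqrt\kappa\le\nu\le7/\sqrt\kappa$, and
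\begin{equation}\label{eq:q}
\beta(1-q)^2=3q,\qquad \rho^2\le q^m\le6\rho^2,\qquad n\le1/\rho,\qquad m-2\ge\sqrt\kappa\,\Lambda/4 .
\end{equation}
Draw thresholds $\eta_0,\dots,\eta_{n-1}$ independently and uniformly from $[\rho^7,2\rho^7]$. Let $\psi_\ell$ be the even convex function with $\psi_\ell(0)=0$ and derivative
\[
\dot\psi_\ell(x)=\min\{\max\{x-\eta_\ell,0\},\ \rho^2\}\qquad(x\ge0).
\]
For $v=(v^1,\dots,v^n)$, with the constant $v^0:=\rho^2$, define
\[
g(v):=\beta\sum_{\ell=0}^{n-1}\psi_\ell(v^\ell-v^{\ell+1}).
\]
This function is convex and $4\beta$-smooth. Moreover $0\le g(0)\le\beta\rho^4$ and $\nrm{\nabla g}\le2\beta\rho^2\sqrt n\le\sqrt\rho/8$.

\emph{The losses.} A point $w$ consists of blocks $\ell=0,\dots,n$. Block $\ell$ contains vectors $w^{\ell,1},\dots,w^{\ell,J}\in\R^M$. For $\ell\ge1$ it also contains a scalar $w^{\ell,0}$. Thus $d=(n+1)JM+n$.

Let $\sigma:=\rho^{20}$ and $\Gamma:=\rho^{-180}$, and note that $\sigma\sqrt J\le\rho^{19}$. Define linear maps $V_i:\R^d\to\R^n$ and a point $c\in\R^d$ by
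\[
(V_iw)^\ell:=w^{\ell,0}+\sigma\sum_{j=1}^Je_i'w^{\ell,j},\qquad c^{0,j}:=\frac{\Gamma}{Mh_j}\one ,
\]
with all other blocks of $c$ equal to zero. Then $\nrm{V_i}^2\le2$ and $V_ic=0$. Fix once and for all a $C^2$ function $\theta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. The losses are
\begin{equation}\label{eq:loss}
f^i(w):=\sum_{j=1}^J\Big(\frac{h_j}2\nrm{w^{0,j}}^2-\Gamma e_i'w^{0,j}\Big)
+\sum_{\ell=1}^n\sum_{j=0}^J\frac{h_j}2\nrm{w^{\ell,j}}^2
+\theta\big(\nrm{w-c}^2\big)\,g(V_iw).
\end{equation}
The chain is visible only in the unit ball around $c$. Block $0$ pushes the servers out of this ball in different directions. The vector parts of the other blocks record how the algorithm has acted on each coordinate of the chain since its discovery.

We first check that the instance is admissible and locate its minimizer.

\begin{lemma}\label{lem:inst}
For all values of the thresholds, the losses \eqref{eq:loss} are $1$-strongly convex and $\kappa$-smooth. Moreover $(w^*)^{m,0}\ge\rho^4/2>\epsilon D$.
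\end{lemma}
\begin{proof}
The gradient of $f^i$ is Lipschitz, so it suffices to bound the Hessian almost everywhere. The quadratic part has Hessian between $2I$ and $4I$. The last term contributes $\theta V_i'\nabla^2g\,V_i$, which lies between $0$ and $8\beta I=(\kappa/2)I$, and further terms that contain derivatives of $\theta$. These vanish outside the unit ball around $c$. Inside it they have norm $O(\sqrt\rho)\le1$, because $g(V_iw)$ and its gradient are $O(\sqrt\rho)$ there. The Hessian thus lies between $I$ and $(5+\kappa/2)I\preceq\kappa I$.

Let $\hat w$ agree with $c$, except that $\hat w^{\ell,0}=\hat v^\ell:=\rho^2q^\ell$ for $1\le\ell\le n$. Then $V_i\hat w=\hat v$, and the cutoff equals $1$ near $\hat w$. Block $0$ of $\nabla f(\hat w)$ vanishes. The vector parts of the other blocks have total norm at most $\sigma\sqrt J$. The scalar parts are $3\hat v^\ell+\partial_\ell g(\hat v)$.

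Replacing every $\dot\psi_\ell(x)$ by $x$ changes each scalar part by at most $4\beta\rho^7$, since all arguments lie in $[0,\rho^2]$. After this replacement, \eqref{eq:q} shows that the scalar part is zero for $\ell<n$, and has magnitude at most $\beta\rho^2q^{2m}=O(\rho^5)$ for $\ell=n$. Hence $\nrm{\hat w-w^*}\le\nrm{\nabla f(\hat w)}=O(\rho^5)$. As $\hat v^m\ge\rho^4$, we obtain $(w^*)^{m,0}\ge\rho^4/2$.

Finally, $\nrm{w^*}\le\Gamma\sqrt J+1$ and $\nrm{\nabla f^i(0)}=\Gamma\sqrt J$. By smoothness, $D\le3\Gamma\sqrt J+2\le\rho^{-181}$. Therefore $\epsilon D\le\rho^{19}<\rho^4/2$.
\end{proof}

Now fix a run of a single-state method on this instance. For its analysis we may assume that
\[
R_t(1)\in\{0,1\}\quad\text{for all }t .
\]
Indeed, let $r_t:=R_t(1)$ if this is nonzero, and $r_t:=1$ otherwise or if $t=T$. Replace $W_t,R_t,P_t,Q_t$ by $r_tW_t$, $R_t/r_t$, $r_{t+1}P_t/r_t$, $r_{t+1}Q_t$. This preserves \eqref{eq:method}, the queries, the costs, and the set of coordinates that vanish.

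The next lemma describes the run by polynomials in an eigenvalue $\lambda$ and a curvature $h$. Their coefficients depend on the run.

\begin{lemma}\label{lem:poly}
The quantities
\[
\nrm{y^i_t-c},\qquad v_t:=V_iy^i_t,\qquad \theta_t:=\theta(\nrm{y^i_t-c}^2),\qquad \Delta_t:=2\dot\theta(\nrm{y^i_t-c}^2)\,g(v_t)
\]
do not depend on $i$. Let $\Phi_t(\lambda,h):=P_t(\lambda)-(h+\Delta_t)Q_t(\lambda)R_t(\lambda)$. Starting from zero, define polynomials $z_t(\lambda,h)$, $u_t(h)$ and $p^\ell_t(\lambda,h)$ by
\begin{align}
z_{t+1}&=\Phi_tz_t+Q_t, \nonumber\\
u_{t+1}&=\Phi_t(1,h)u_t+(h+\Delta_t)Q_t(1),\label{eq:rec}\\
p^\ell_{t+1}&=\Phi_tp^\ell_t-\theta_t\,\partial_\ell g(v_t)\,Q_t .\nonumber
\end{align}
Then, for $j,\ell\ge1$, the vector stored by server $i$ at time $t$ has components
\begin{equation}\label{eq:form}
w^{0,j}=\Gamma z_t(A,h_j)\tilde e_i+u_t(h_j)c^{0,j},\qquad
w^{\ell,0}=p^\ell_t(1,3),\qquad
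w^{\ell,j}=\sigma p^\ell_t(A,h_j)e_i .
\end{equation}
\end{lemma}
\begin{proof}
We use induction on $t$. For any polynomial $R$ we have $\sum_kR(A)_{ik}e_k=R(A)e_i$, $\sum_kR(A)_{ik}\tilde e_k=R(A)\tilde e_i$ and $\sum_kR(A)_{ik}=R(1)$. So mixing by $R(A)$ multiplies $z$ and $p^\ell$ by $R(\lambda)$, and multiplies $u$ by $R(1)$. The queries therefore have the form \eqref{eq:form}, and \eqref{eq:circ} gives the independence of $i$.

At $y=y^i_t$, the three kinds of components of $\nabla f^i(y)$ are
\[
(h_j+\Delta_t)(y^{0,j}-c^{0,j})-\Gamma\tilde e_i,\qquad
(3+\Delta_t)y^{\ell,0}+\theta_t\partial_\ell g(v_t),\qquad
(h_j+\Delta_t)y^{\ell,j}+\sigma\theta_t\partial_\ell g(v_t)e_i .
\]
Substituting them in \eqref{eq:method} gives \eqref{eq:rec}.
\end{proof}

Call a time $t<T$ \emph{active} if $\nrm{y^i_t-c}<1$. At inactive times $\theta_t=\Delta_t=0$. At active times $|\Delta_t|=O(\sqrt\rho)\le1$. Moreover, \eqref{eq:circ}, \eqref{eq:form} and $\sqrt M\le1/\rho$ give, at active times and for all $j\ge1$,
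\begin{align}
|(R_tz_t)(\lambda_r,h_j)|&\le\rho^{179}\qquad(r\ge1),\label{eq:zb}\\
|R_t(1)u_t(h_j)-1|&\le4\rho^{179},\label{eq:ub}\\
\Big(\sum_{\ell=1}^n(R_tp^\ell_t)(\lambda_r,h_j)^2\Big)^{1/2}&\le\rho^{-21}\qquad(r\ge0).\label{eq:pb}
\end{align}
Here we used that the two terms of $w^{0,j}$ in \eqref{eq:form} are orthogonal. By \eqref{eq:ub}, $R_t(1)=1$ at active times. So the scalar parts of an active query are $a^\ell_t:=p^\ell_t(1,3)$, and the vector $a_t\in\R^n$ satisfies
\begin{equation}\label{eq:av}
\nrm{a_t}\le1,\qquad\nrm{v_t-a_t}\le\sigma\sqrt J\le\rho^{19}.
\end{equation}

Let $\tau_0$ be the first active time. For $1\le\ell\le m$, let $\tau_\ell$ be the first active time with $|v^\ell_t|>\eta_\ell$. A time that does not occur is set to $\infty$. The following lemma shows that the blocks are discovered in order, and that each threshold is likely to be crossed with a margin. It is the only place where the random thresholds are used.

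\begin{lemma}\label{lem:cross}
(a) For $0\le\ell\le m$, we have $p^k_t\equiv0$ whenever $k>\ell$ and $t\le\min\{\tau_\ell,T\}$. In particular, $\tau_{\ell-1}<\tau_\ell$ whenever $\ell\ge1$ and $\tau_\ell$ is finite.

(b) With probability at least $1-\rho$,
\begin{equation}\label{eq:margin}
|v^\ell_{\tau_\ell}|\ge\eta_\ell+\rho^{10}\qquad\text{for all }1\le\ell\le m\text{ with }\tau_\ell<\infty .
\end{equation}
\end{lemma}
\begin{proof}
(a) Suppose the claim holds at a time $t<\min\{\tau_\ell,T\}$. If $t$ is inactive, then $\theta_t=0$. If $t$ is active, then $\ell\ge1$, $|v^\ell_t|\le\eta_\ell$, and $v^k_t=0$ for $k>\ell$. This gives $\partial_kg(v_t)=0$ for $k>\ell$. In both cases \eqref{eq:rec} proves the claim at $t+1$. The ordering follows because $v^\ell_t\ne0$ requires $p^\ell_t\not\equiv0$.

(b) Fix $\ell$, the random seed of the method, and all thresholds except $\eta_\ell$. Consider a reference run on the instance with the term $\psi_\ell$ deleted. This instance still satisfies Assumption \ref{as:fun}. Let $x_0,\dots,x_{T-1}$ be the values of $|(V_1y^1_t)^\ell|$ in that run. They do not depend on $\eta_\ell$.

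In the true run, each query before $\tau_\ell$ is inactive or has $|v^\ell_t-v^{\ell+1}_t|\le\eta_\ell$, by (a). Deleting $\psi_\ell$ changes neither the loss value nor the gradient at such a query. Hence the two runs make the same queries up to and including time $\tau_\ell$. A failure of \eqref{eq:margin} at $\ell$ thus implies $\eta_\ell\in\bigcup_t(x_t-\rho^{10},x_t)$. This has probability at most $T\rho^{10}/\rho^7\le\rho^2$. A union bound over $m\le1/\rho$ indices completes the proof.
\end{proof}

An \emph{epoch} is the stretch between two consecutive active times. A consensus period of at most $K_0$ rounds cannot remove the disagreement created in block $0$ by a substantial gradient step. However, a method might prepare a tiny disagreement in advance, and amplify it so that it cancels the new one. It might also try to undo the step with negative step sizes. The next lemma excludes both possibilities. It uses the determinant
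\[
\delta^\ell_s:=\partial_{\ell+1}g(v_s)\,a^\ell_s-\partial_\ell g(v_s)\,a^{\ell+1}_s .
\]

\begin{lemma}\label{lem:epoch}
Let $1\le\ell\le m$, and let $s<t$ be consecutive active times with $s\ge\tau_{\ell-1}$. Suppose that
\[
\sum_{r=\tau_{\ell-1}}^{t}k_r\le K_0\qquad\text{and}\qquad|\delta^\ell_s|\ge\rho^{18}.
\]
Then $\nrm{a_t-a_s}\le\rho^{20}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the epoch as one step.} Put $b:=\nabla g(v_s)$, so that $\nrm b\le1$. Define
\[
\Phi:=\prod_{r=s}^{t-1}\Phi_r,\qquad
\Psi:=Q_s\prod_{r=s+1}^{t-1}\Phi_r,\qquad
Z:=\sum_{k=s}^{t-1}Q_k\prod_{r=k+1}^{t-1}\Phi_r ,
\]
and
\[
\pi_r(h):=P_r(1)-hQ_r(1)R_r(1),\qquad \Pi(h):=\prod_{r=s}^{t-1}\pi_r(h).
\]
The times strictly between $s$ and $t$ are inactive, and $R_s(1)=1$. Therefore
\begin{equation}\label{eq:Phi}
\Phi(1,h)=\Pi(h)-\Delta_s\Psi(1,h).
\end{equation}
Iterating \eqref{eq:rec} gives
\begin{equation}\label{eq:one}
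p^k_t=\Phi p^k_s-\theta_sb_k\Psi,\qquad z_t=\Phi z_s+Z,
\end{equation}
and $u_t=\Phi(1,h)u_s+hZ(1,h)+\Delta_s\Psi(1,h)$. By \eqref{eq:Phi}, the last identity is equivalent to
\begin{equation}\label{eq:uone}
u_t-1=\Phi(1,h)(u_s-1)+\Pi(h)-1+hZ(1,h).
\end{equation}

\emph{Step 2: eliminating the multiplier.} We have no bound on $\Phi$, so we eliminate it. For $x\in\{s,t\}$ let
\[
\Omega_x:=b_{\ell+1}p^\ell_x-b_\ell p^{\ell+1}_x .
\]
The terms with $\Psi$ in \eqref{eq:one} cancel, so $\Omega_t=\Phi\Omega_s$. Consequently
\begin{equation}\label{eq:wr}
R_sR_t\,\Omega_sZ=(R_s\Omega_s)(R_tz_t)-(R_t\Omega_t)(R_sz_s).
\end{equation}
By \eqref{eq:pb}, $|R_x\Omega_x|\le\rho^{-21}$ at every point $(\lambda_r,h_j)$ with $r\ge0$ and $j\ge1$. Together with \eqref{eq:zb}, this bounds the magnitude of \eqref{eq:wr} by $2\rho^{158}$ at those points with $r\ge1$.

By Lemma \ref{lem:cross}(a), $p^\ell$ and $p^{\ell+1}$ vanish at time $\tau_{\ell-1}$. So their degree in $\lambda$ at time $s$ is at most $k_{\tau_{\ell-1}}+\dots+k_{s-1}$. The degree of $R_sZ$ in $\lambda$ is at most $k_s+\dots+k_{t-1}$, and $\deg R_t\le k_t$. The left side of \eqref{eq:wr} thus has degree at most $K_0$ in $\lambda$, however large the degree of $z_s$ may be. Lemma \ref{lem:grid}(a) yields
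\begin{equation}\label{eq:OZ}
|\Omega_s(1,h_j)Z(1,h_j)|\le2\rho^{154}\qquad(j\ge1).
\end{equation}
In the same way, \eqref{eq:uone} gives
\[
\Omega_s(1,h)\big(\Pi(h)-1+hZ(1,h)\big)=\Omega_s(1,h)(u_t-1)-\Omega_t(1,h)(u_s-1).
\]
By \eqref{eq:ub}, the right side has magnitude at most $8\rho^{158}$ at each $h_j$, $j\ge1$. With \eqref{eq:OZ} and $h_j\le4$ we get $|\Omega_s(1,h_j)(\Pi(h_j)-1)|\le16\rho^{154}$. This polynomial has degree at most $s+(t-s)\le T$ in $h$. Lemma \ref{lem:grid}(b) now gives
\begin{equation}\label{eq:OP}
|\Omega_s(1,h)(\Pi(h)-1)|\le48\rho^{153}\qquad(2\le h\le4).
\end{equation}

\emph{Step 3: $\Pi$ is nearly constant on an interval.} By Lemma \ref{lem:grid}(b), $|\Omega_s(1,h)|\le3\rho^{-22}$ on $[2,4]$. Markov's inequality \cite{BE95} states that $\max|\dot p|\le(\deg p)^2\max|p|$ on an interval of length $2$. So the derivative of $\Omega_s(1,\cdot)$ has magnitude at most $3\rho^{-24}$ on $[2,4]$.

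Put $\zeta:=\rho^{43}$. Since $\Omega_s(1,3)=\delta^\ell_s$, we have $|\Omega_s(1,h)|\ge\rho^{18}-3\rho^{19}\ge\rho^{18}/2$ for $|h-3|\le\zeta$. Then \eqref{eq:OP} implies
\begin{equation}\label{eq:flat}
|\Pi(h)-1|\le96\rho^{135}\le\rho^{130}\qquad(|h-3|\le\zeta).
\end{equation}

\emph{Step 4: the effective step size is negligible.} By \eqref{eq:flat}, none of the real affine factors $\pi_r$ vanishes on $[3-\zeta,3+\zeta]$. Hence each ratio
\[
\frac{\pi_r(3-\zeta)\,\pi_r(3+\zeta)}{\pi_r(3)^2}=1-\zeta^2\Big(\frac{Q_r(1)R_r(1)}{\pi_r(3)}\Big)^2
\]
lies in $(0,1]$, whatever the signs of the coefficients. Their product is $\Pi(3-\zeta)\Pi(3+\zeta)/\Pi(3)^2\ge1-4\rho^{130}$. So each ratio is at least $1-4\rho^{130}$. Taking $r=s$ gives $|Q_s(1)/\pi_s(3)|\le2\rho^{65}/\zeta=2\rho^{22}$. Therefore
\[
|\Psi(1,3)|=|Q_s(1)\Pi(3)/\pi_s(3)|\le3\rho^{22}.
\]
By \eqref{eq:Phi} and \eqref{eq:one},
\[
a_t-a_s=\big(\Pi(3)-1-\Delta_s\Psi(1,3)\big)a_s-\theta_s\Psi(1,3)\,b .
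\]
Its norm is at most $\rho^{130}+6\rho^{22}\le\rho^{20}$.
\end{proof}

The last lemma applies this estimate repeatedly. Once a threshold has been crossed, the scalar parts stay almost fixed at active times until enough rounds have been spent.

\begin{lemma}\label{lem:wait}
Suppose \eqref{eq:margin} holds, $1\le\ell<m$, and $\tau_{\ell+1}<\infty$. Then
\[
\sum_{r=\tau_{\ell-1}}^{\tau_{\ell+1}}k_r\ge K_0+1\ge\sqrt\chi\,\Lambda .
\]
\end{lemma}
\begin{proof}
Suppose the sum is at most $K_0$. List the active times in $[\tau_\ell,\tau_{\ell+1}]$ as $\tau_\ell=s_0<s_1<\dots<s_E=\tau_{\ell+1}$, where $E\le T\le1/\rho$.

At time $s_0$ all blocks beyond $\ell$ vanish, by Lemma \ref{lem:cross}(a). Thus $a^{\ell+1}_{s_0}=0$, and \eqref{eq:margin} gives $|\partial_{\ell+1}g(v_{s_0})|=\beta|\dot\psi_\ell(v^\ell_{s_0})|\ge\rho^{10}$. By \eqref{eq:av}, $|a^\ell_{s_0}|\ge\rho^7-\rho^{19}$. Hence $|\delta^\ell_{s_0}|\ge\rho^{17}/2$.

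We show by induction that $\nrm{a_{s_k}-a_{s_0}}\le k\rho^{20}$ for $0\le k\le E$. If this holds for $k$, then $\nrm{a_{s_k}-a_{s_0}}\le\rho^{19}$, and \eqref{eq:av} gives
\begin{equation}\label{eq:vdrift}
\nrm{v_{s_k}-v_{s_0}}\le3\rho^{19}.
\end{equation}
Since $\nabla g$ is $4\beta$-Lipschitz and $4\beta\le1/(4\rho)$,
\[
|\delta^\ell_{s_k}-\delta^\ell_{s_0}|\le\nrm{\nabla g(v_{s_k})-\nabla g(v_{s_0})}\,\nrm{a_{s_k}}+\nrm{\nabla g(v_{s_0})}\,\nrm{a_{s_k}-a_{s_0}}\le\rho^{18}.
\]
So $|\delta^\ell_{s_k}|\ge\rho^{18}$. If $k<E$, Lemma \ref{lem:epoch} applied to $s_k<s_{k+1}$ proves the claim for $k+1$.

Now \eqref{eq:vdrift} with $k=E$ and $v^{\ell+1}_{s_0}=0$ give $|v^{\ell+1}_{\tau_{\ell+1}}|\le3\rho^{19}<\eta_{\ell+1}$. This contradicts the definition of $\tau_{\ell+1}$.
\end{proof}

\subsection{Main Result}
We can now state the lower bound.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\kappa\ge16$, $\chi\ge2$ and $\max\{\kappa,\chi,T\}\le\epsilon^{-1/200}$. There is a matrix $A$ satisfying Assumption \ref{as:net}, with $M=O(\sqrt\chi\ln(1/\epsilon))$, such that the following holds for every single-state method with at most $T$ iterations. There are losses satisfying Assumption \ref{as:fun} on which, with probability at least $1-\epsilon^{1/200}$, either
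\begin{equation}\label{eq:main}
K\ \ge\ c_1\sqrt{\kappa\chi}\,\ln^2(1/\epsilon),
\end{equation}
or every linear combination of the vectors ever stored by the servers is at distance greater than $\epsilon D$ from $w^*$. For a deterministic method the alternative holds with certainty.
\end{theorem}
\begin{proof}
Pad the run to $T$ iterations with $P_t=R_t=1$ and $Q_t=0$, which costs no rounds. Use the matrix \eqref{eq:A} and the losses \eqref{eq:loss}, and suppose that \eqref{eq:margin} holds.

If $\tau_{m-1}=\infty$, then block $m$ of every stored vector is zero, by Lemma \ref{lem:cross}(a). Lemma \ref{lem:inst} then gives the second alternative.

Otherwise $\tau_0<\tau_1<\dots<\tau_{m-1}<T$. Apply Lemma \ref{lem:wait} for $\ell=1,\dots,m-2$. Each time belongs to at most three of the intervals $[\tau_{\ell-1},\tau_{\ell+1}]$. With \eqref{eq:q} we obtain
\[
3K\ge(m-2)\sqrt\chi\,\Lambda\ge\sqrt{\kappa\chi}\,\Lambda^2/4 .
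\]
Since $\Lambda=\ln(1/\epsilon)/200$, this is \eqref{eq:main} with $c_1=1/480000$.

By Lemma \ref{lem:cross}(b), \eqref{eq:margin} has probability at least $1-\rho$ over the thresholds and the seed of the method. By Fubini's theorem, some fixed thresholds give probability at least $1-\rho$ over the seed alone.
\end{proof}

The second alternative covers averaging or extrapolation of the iterates after the run. The theorem also covers DGD with local step sizes, if all servers compute them from their own histories by one deterministic rule that is invariant under permutations of coordinates. Indeed, by \eqref{eq:form} the histories differ only by such a permutation, so by induction the step sizes coincide. Local Barzilai--Borwein steps are an example.

The growth of the network with $\ln(1/\epsilon)$ is unavoidable. A method that knows $A$ can average exactly in at most $M-1$ rounds, using the polynomial that equals $1$ at $\lambda=1$ and vanishes at the other eigenvalues. It then needs only $O(M\kappa\ln(1/\epsilon))$ rounds. For fixed $\kappa$, our network therefore has the smallest possible order of size.

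Finally we combine the two bounds. Let $\mathcal C(\kappa,\chi,\epsilon)$ be the least integer $C$ such that, for every $d$ and every $A$ satisfying Assumption \ref{as:net}, some single-state method with $T+K\le C$ has accuracy $\epsilon$ with probability at least $1/2$ on all losses satisfying Assumption \ref{as:fun}.

\begin{theorem}\label{thm:rate}
There is an absolute constant $c_2$ such that, for $\kappa\ge16$, $\chi\ge2$ and all $\epsilon$ small enough in terms of $\kappa$ and $\chi$,
\[
c_1\,\kappa^{1/2}\sqrt\chi\,\ln^2(1/\epsilon)\ \le\ \mathcal C(\kappa,\chi,\epsilon)\ \le\ c_2\,\kappa^{0.787}\sqrt\chi\,\ln^2(1/\epsilon).
\]
Hence the best worst-case accuracy with a budget $C\to\infty$ is $\exp(-\Theta(\sqrt C/\chi^{1/4}))$, with constants depending only on $\kappa$, and Algorithm \ref{alg:alt} attains this order.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:upper}. For small $\epsilon$, a method with budget below the left side has $T\le\epsilon^{-1/200}$ and never satisfies \eqref{eq:main}. By Theorem \ref{thm:lower}, it violates \eqref{eq:acc} on some instance with probability greater than $1/2$. Solving the two bounds for $\epsilon$ gives the last statement.
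\end{proof}

\section{Conclusion} \label{sec:con}
We showed that no common choice of step sizes or consensus steps resolves the exactness-speed dilemma. With one stored vector per server, the optimal cost has order $\sqrt\chi\log^2(1/\epsilon)$ for fixed $\kappa$, and alternating periods of training and consensus attain it. The second vector used by EXTRA and gradient tracking is thus necessary for their linear rate. The proof divides an arbitrary run into epochs and uses newly discovered coordinates to show that epochs with little communication make almost no progress.

The result is asymptotic, and we have not optimized its constants. Our bounds are tight in $\epsilon$ and $\chi$ but not in $\kappa$. The lower bounds for predetermined schedules on one machine \cite{LY26,JH26} suggest that the larger exponent is the right one for such schedules, but we have not proved this. The hard network is a weighted complete graph, accessed only through $A$, and an example of bounded degree would be of interest. It also remains to treat unboundedly many local iterations, and coefficients that are chosen asymmetrically across servers.

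\end{document}
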